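\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=7in,textheight=9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Price of Feedback in Learning the Kalman Filter of a Restless Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic bandit algorithms need reward predictions that come with valid error bounds. When the rewards are outputs of an unknown linear Gaussian dynamical system, the predictor to be learned is a Kalman filter whose measurement vector switches among $k$ actions in response to past rewards. The known error bound for this setting uses $k^{s+1}$ regression models for a window of length $s$. We determine the true cost of the problem. Let a learner take $T$ exploratory actions in $n$ rounds, and let $\mathcal W$ be the smallest sum of squared error bounds it can guarantee under every feedback policy. For stable systems with polylogarithmic memory, and over a wide range of $k$ and $T$, we prove
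\[
\log T\cdot\log\mathcal W=(2+o(1))\log k\cdot\log n .
\]
The least total cost $T+\mathcal W$ is therefore $\exp((1+o(1))\sqrt{2\log k\log n})$, compared with $k^2\operatorname{polylog}n$ when actions do not depend on rewards. The lower bound is unconditional. An algorithm running in almost linear time attains the rate up to a factor $\sqrt2$ in the exponent. Under the tensor PCA conjecture, polynomial-time learners pay a price of the same form even if they report no error bounds.
\end{abstract}

\section{Introduction}

In a Stochastic Multi-Armed Bandit (SMAB), the action that earns a reward also determines what the learner gets to measure. This matters most when rewards are correlated across time and across actions. Gornet and Sinopoli \cite{GS} modeled such rewards as outputs of an unknown Linear Gaussian Dynamical System (LGDS). Their algorithm, Uncertainty-Based System Search (UBSS), predicts each reward from the last $s$ rewards and adds an error bound intended to hold however the actions were chosen.

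The prediction coefficients depend on the last $s$ actions, so UBSS fits $k^{s+1}$ separate models. Yet all of these models are functions of about $k^2s$ covariances. One would expect a better method to have a total squared error bound polynomial in $k$, $s$ and $\log n$, as in linear regression. Whether this is so bears on three questions left open in \cite{GS}: how the action sequence affects prediction error, how to choose the window, and what performance is the best obtainable.

We show that the expectation is correct without feedback and false with it. A feedback policy can conceal the individual covariances while asking the learner to predict polynomials of high degree in them. Exploration limits the degree that can matter, and the resulting trade-off can be determined exactly on the logarithmic scale.

\medskip\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We show that a logarithmic window suffices for every action sequence. The cost of prediction is $k^2\operatorname{poly}(s)$ if there is no feedback, or if neither error bounds nor efficiency are required. (See Section \ref{sec:predict}.)
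\item We give an algorithm that, for any integer $\ell$, explores for about $k^2n^{1/(\ell+1)}$ rounds and then has total squared error bound about $k^{2\ell+2}$ under every policy. (See Section \ref{sec:algo}.)
\item We prove that a learner with somewhat fewer than $n^{1/m}$ exploratory actions has total squared error bound at least about $k^{2m}$, even if it knows the policy and explores adaptively. This gives the main result, Theorem \ref{thm:main}. (See Section \ref{sec:lower}.)
\item With the same construction, we prove a conditional trade-off for polynomial-time learners that only give point predictions. (See Section \ref{sec:comp}.)
\end{itemize}

\noindent\textbf{Related Work}

\noindent For a fixed measurement vector, the Kalman filter can be learned with polylogarithmic regret \cite{TP,Ghai}, because it is approximated by a single linear regression. The successors \cite{GMS1,GMS2} of \cite{GS} study action selection when the LGDS is known. In the latent-dynamics bandits of \cite{Choi,Hwang}, actions drive the state and the regression is linear in the unknown Markov parameters. Statistical and computational limits are known for Gaussian data whose missingness depends on unobserved values \cite{Verchand}. Here the selection depends only on observed values, so the likelihood is unaffected by it.

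Prediction with certified error is the subject of KWIK learning \cite{LLW}. Its cost is governed by quantities such as the eluder dimension \cite{RVR} and the star number \cite{FRSX}, which can be large for small abstract classes. The last step of our lower bound is a standard argument of that kind. The main work is to realize it inside an LGDS in a way that survives exploration.

We borrow several other ideas. Exploring first and linearizing afterwards is familiar from bilinear bandits \cite{Jun}, and our ellipsoids follow \cite{APS,APS2}. The invariance of a covariance matrix under changes of sign along a tree also appears in learning determinantal point processes \cite{UBMR}. Our steering rule resembles the walk on spheres \cite{Muller} and incomplete learning in dynamic pricing \cite{HKZ}.

\section{Problem Formulation}\label{sec:problem}

Rewards come from the LGDS
\begin{equation}\label{eq:lgds}
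z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\langle c_{A_t},z_t\rangle+\eta_t,\qquad A_t\in[k],
\end{equation}
with independent noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$.

\begin{assumption}\label{as:1}
The matrix $\Gamma$ is stable, and $z_t$ is stationary with mean zero and covariance $Z$. Units are chosen so that $\sigma\ge1$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $\tau,B\ge1$, the covariances $r_{a,b}(j)\triangleq c_a^\top\Gamma^jZc_b+\sigma^2\one\{j=0\}$ satisfy $|r_{a,b}(j)|\le Be^{-j/\tau}$ for all $a,b\in[k]$ and $j\ge0$. The learner knows only $k,\tau,B$ and the horizon $n$. The state dimension is arbitrary.
\end{assumption}

In each round a \emph{policy} proposes an action as a function of the history and of independent randomness. In at most $T$ rounds, called \emph{exploration rounds}, the learner replaces the proposal with an action of its own. It may choose these rounds adaptively, and the history records them. In every other round the proposal is played, and the learner outputs a prediction $\tilde X_t$ and an error bound $U_t\ge0$ before it sees $X_t$.

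The target is the Kalman prediction $\hat X_t\triangleq\E[X_t\mid\text{history},A_t]$ of the true system. Actions depend only on observed quantities. Hence the conditional law of $X_t$ is the Gaussian law obtained by treating the realized actions as fixed, and its variance lies in $[1,B]$.

A learner is \emph{valid} if, for every system satisfying Assumptions \ref{as:1} and \ref{as:2} and every policy,
\[
\Pp\big(|\tilde X_t-\hat X_t|\le U_t\text{ in all non-exploration rounds}\big)\ge0.9 .
\]
With sums taken over non-exploration rounds, its \emph{width} is $\E\sum_tU_t^2$ and its \emph{error} is $\E\sum_t(\tilde X_t-\hat X_t)^2$. Width is what controls the regret of an optimistic algorithm (Remark \ref{rem:ucb}). The best obtainable width is
\[
\mathcal W_n(T)\triangleq\inf_{\text{valid learners}}\ \sup_{\text{systems, policies}}\ \E\sum_tU_t^2 .
\]

Throughout, $n$ exceeds an absolute constant, and $C,c$ are positive absolute constants that may change between occurrences. We write $x\ll y$ for $x=o(y)$ and set $\bar X\triangleq\max_{t\le n,\,a}|\langle c_a,z_t\rangle+\eta_t|$. Running times count real arithmetic operations and Gaussian draws.

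\section{Predicting the Reward from a Window}\label{sec:predict}

We work with the true Kalman filter and do not use the modified filter of \cite{GS}. Fix the window length
\[
s\triangleq\lceil32B\tau^2\log(4B\tau kn)\rceil .
\]
A union bound gives $\Pp(\bar X>s)\le n^{-5}$. Collect the numbers $r_{a,a}(0)$ and $r_{a,b}(j)$, $1\le j\le s$, in a vector $r$ of dimension $p\triangleq k^2s+k$. Let $\Xi_t=(X_{t-1},\dots,X_{t-s})^\top$, shortened if $t\le s$. For fixed actions, the covariance matrix $R_t(r)$ of $\Xi_t$ and the covariance vector $\varrho_t(r)$ of $\Xi_t$ with $X_t$ have coordinates of $r$ as their entries. Define
\[
f_t(r)\triangleq\varrho_t(r)^\top R_t(r)^{-1}\Xi_t .
\]

\begin{lemma}\label{lem:window}
For every action sequence, $|\hat X_t-f_t(r)|\le\bar X/n$. In particular, $|\hat X_t|\le s^3$ if $\bar X\le s$.
\end{lemma}

Near an estimate $\hat r$, the function $f_t$ is close to a polynomial. Let $\psi(u)$ list the $D=\binom{p+\ell}{\ell}\le(p+1)^\ell$ monomials of degree at most $\ell$ in $u\in\mathbb R^p$.

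\begin{lemma}\label{lem:taylor}
Let $0<\epsilon\le1/2$, and suppose that
\begin{equation}\label{eq:check}
\|\hat r\|_\infty\le2B,\qquad R_t(\hat r)\succeq I/2,\qquad\|\Xi_t\|_\infty\le s .
\end{equation}
Put $F_t(u)\triangleq f_t(\hat r+\epsilon u/(4s))$, and let $\phi_t^\top\psi(u)$ be its Taylor polynomial of degree $\ell\ge0$ at zero. For $u,u'\in[-1,1]^p$,
\[
\|\phi_t\|_2\le s^3,\qquad|F_t(u)-\phi_t^\top\psi(u)|\le2s^3\epsilon^{\ell+1},\qquad|F_t(u)-F_t(u')|\le s^3\|u-u'\|_\infty .
\]
\end{lemma}

These lemmas settle the two easy cases, in which the number of parameters determines the cost. Proofs for this section are in Appendices \ref{app:lemmas} and \ref{app:easy}.

\begin{theorem}\label{thm:easy}
Let $T=0$.
\begin{enumerate}
\item[(a)] If the actions are independent of the system's states and noises, a polynomial-time learner gives valid error bounds with width at most $k^2s^C$.
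\item[(b)] Under every policy, a learner with unlimited computation has error at most $k^2s^C$.
\end{enumerate}
\end{theorem}

\section{Error Bounds under Feedback}\label{sec:algo}

Under feedback, empirical covariances are biased by the selection of actions. The algorithm therefore uses them only during a short initial exploration. It learns the remaining correction by regression on the Taylor coefficients.

\medskip\noindent\textbf{Algorithm 1} (input: a degree $\ell\ge1$). Set $\epsilon=\frac12n^{-1/(2\ell+2)}$.
\begin{enumerate}
\item \emph{Exploration.} For each pair $(a,b)$, repeat $\lceil s^C\epsilon^{-2}\rceil$ times the block that plays $b$ once and then $a$ for $s$ rounds. Let $\hat r$ be the vector of empirical covariances.
\item \emph{Features.} In each later round $t$, check \eqref{eq:check}. If it fails, set $F_t,\phi_t,\tilde X_t,U_t$ to zero. Otherwise form $\phi_t$ and $V_t=D^{-1}I+\sum_{j<t}\phi_j\phi_j^\top$. All sums start after the exploration.
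\item \emph{Estimate.} Use one of two options.
\begin{itemize}
\item Grid: let $\hat u_t$ minimize $\sum_{j<t}(X_j-F_j(u))^2$ over $\mathcal G=[-1,1]^p\cap n^{-1}\mathbb Z^p$. Set $\hat\vartheta_t=\psi(\hat u_t)$ and $\kappa=p$.
\item Ridge: set $\hat\vartheta_t=V_t^{-1}\sum_{j<t}\phi_jX_j$ and $\kappa=D$.
\end{itemize}
\item \emph{Output.} Let $\tilde X_t$ be $\phi_t^\top\hat\vartheta_t$ clipped to $[-s^3,s^3]$, and let
\[
U_t=\min\Big\{2s^3,\ s^C\big(\sqrt\kappa\,\|\phi_t\|_{V_t^{-1}}+n^{-1/2}\big)\Big\}.
\]
\end{enumerate}

\subsection{Width Performance}

The following guarantee is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Algorithm 1 explores for at most $k^2s^Cn^{1/(\ell+1)}$ rounds. Under every policy, all its error bounds hold with probability at least $1-n^{-4}$. Its width and its error are at most
\[
s^C(p+1)^{\ell+1}\quad\text{(grid option)},\qquad s^C(p+1)^{2\ell}\quad\text{(ridge option)}.
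\]
The ridge option runs in time $n(ks)^{O(\ell)}$.
\end{theorem}

\begin{remark}\label{rem:ucb}
The proof gives the error bounds for all $k$ candidate actions at once. One may therefore play $\arg\max_a\{\tilde X_t(a)+U_t(a)\}$, as UBSS does. After the exploration, the loss $\max_a\hat X_t(a)-\hat X_t(A_t)$ is at most $2U_t$ in each round. The total loss in those rounds is then at most $2(n\sum_tU_t^2)^{1/2}$.
\end{remark}

\section{Best Obtainable Performance}\label{sec:lower}

Algorithm 1 pays for every monomial, although there are only $p$ unknowns. The next theorem shows that every valid learner must do so.

\begin{theorem}\label{thm:lower}
Let $\tau,B\ge\log^8n$ and $k\ge\log^{10}n$. If an integer $m\ge1$ satisfies $\max\{T,k^2\}^m(\log n)^{Cm^2}\le n$, then
\[
\mathcal W_n(T)\ge\big(k/\log^{10}n\big)^{2m}.
\]
This holds for a single deterministic policy that is known to the learner.
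\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{theorem}\label{thm:main}
Let $n\to\infty$, with $k=n^{o(1)}$ and $\log^8n\le\tau,B\le k^{o(1)}$.
\begin{enumerate}
\item[(a)] If $\log k\ll\log T\ll\log n$ and $\log n\log\log n\ll\log^2T$, then
\[
\log T\cdot\log\mathcal W_n(T)=(2+o(1))\log k\cdot\log n .
\]
\item[(b)] The least total cost is
\[
\min_T\{T+\mathcal W_n(T)\}=\exp\Big((1+o(1))\sqrt{2\log k\log n}\Big).
\]
A total cost of $\exp((2+o(1))\sqrt{\log k\log n})$ is attainable in time $n^{1+o(1)}$.
\item[(c)] If $T\le k^2$ and $\log n\log\log n\ll\log^2k$, then $\mathcal W_n(T)\ge n^{1-o(1)}$.
\end{enumerate}
\end{theorem}

The cost in (b) exceeds every polynomial in $k$ and $s$. In the regime of (c), Theorem \ref{thm:easy}(b) gives predictions with total error $n^{o(1)}$, while no valid error bound is much better than the trivial one.

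\subsection{The Hard Systems}

The lower bound uses chains of Gaussian variables in which only neighbors are correlated. Every second correlation has a small modulus $\theta$ and an unknown complex phase. The policy measures the variables in order. It adjusts the measurement gains until the conditional mean of each variable is almost zero, and only then moves on. The measurements then say almost nothing about the phases, but conditioning on them correlates the two ends of the chain through the product of all the phases. The next lemma states the outcome.

Put $\Lambda=\lceil3\log n\rceil$ and $K=\lfloor k/\Lambda^9\rfloor$, where $\Lambda^9\le k\le n$. Fix $m\ge1$ with $\Lambda^{57m^2}\le n$, a number of chains $g\le m+1$, a number $\theta\in(0,1/4]$, and complex numbers $\omega_1,\dots,\omega_g$ of modulus one.

A \emph{secret} $S$ is a family of $K\times K$ matrices $S_{h,l}$, for $h\in[g]$ and $l\in[m]$, with entries of modulus one and $\theta\|S_{h,l}-\one\one^\top\|_2\le1/2$. In the \emph{trivial secret} all entries equal one. An \emph{address} is a tuple $x\in([K]^2)^m$. Define
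\[
\Delta\triangleq(\theta/16)^m,\qquad\Phi_S(x)\triangleq\re\sum_{h=1}^g\omega_h\prod_{l=1}^mS_{h,l}(x_l).
\]

\begin{lemma}\label{lem:plant}
There is an integer $H\le\log^8n$ and, for each secret, an LGDS satisfying Assumptions \ref{as:1} and \ref{as:2} with $\tau=B=\log^8n$, such that the following holds. Divide time into episodes of $H$ rounds. For each address $x$ there is a deterministic polynomial-time procedure, independent of the secret, that proposes the actions of one episode and may end in a non-exploration round called a test. For every learner:
\begin{enumerate}
\item[(a)] Given the past, the episode contains a test or an exploration round with probability at least $\pi_0\triangleq\Lambda^{-57m^2}$.
\item[(b)] In a non-exploration round, the conditional variance of the reward does not depend on the secret. In a test, $|\hat X_t-\Delta\Phi_S(x)|\le n^{-2}$. In the other non-exploration rounds, $\hat X_t$ is within $n^{-2}$ of a function of the history that does not depend on the secret.
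\item[(c)] In an exploration round, the Kullback--Leibler (KL) divergence between the conditional laws of the reward under $S$ and under the trivial secret, in either order, is at most $\Lambda^C\theta^2(1+\bar X^2)$. The actions up to that round determine a set of at most $H^2$ pairs $y\in[K]^2$ such that the divergence is zero if $S_{h,l}(y)=1$ for all these $y$ and all $h,l$.
\end{enumerate}
\end{lemma}

All these systems have a null action $c_a=0$, which a policy can use to idle. Lemma \ref{lem:plant} is proved in Appendix \ref{app:plant}, and Theorems \ref{thm:lower} and \ref{thm:main} in Appendix \ref{app:lower}.

\subsection{Point Prediction in Polynomial Time}\label{sec:comp}

Theorem \ref{thm:easy}(b) avoids the trade-off by giving up error bounds and searching an exponentially large grid. The tensor PCA conjecture \cite{RM,BH} implies that an efficient learner cannot avoid it in this way. The conjecture is used only in this subsection.

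\begin{assumption}\label{as:pca}
Fix $m\ge3$. Let $G$ have independent standard normal entries indexed by $[N]^m$, let $v$ be uniform on $\{\pm1\}^N$, and let $\lambda=N^{-m/4-1/8}$. No test running in time polynomial in $N$ distinguishes $\lambda v^{\otimes m}+G$ from $G$ with error probability tending to zero.
\end{assumption}

\begin{theorem}\label{thm:comp}
Impose Assumption \ref{as:pca}. Fix integers $m\ge3$ and $\beta\ge2$, and let $n=k^{m(\beta+2)}$, $T=k^\beta$ and $\tau=B=\log^8n$. No polynomial-time learner has error at most $k^{m-1}$ for all systems, all policies and all large $k$.
\end{theorem}

The proof is in Appendix \ref{app:comp}. Taking $\beta=m-1$ shows that exploration plus error cannot be kept below $\exp((1-O(1/m))\sqrt{\log k\log n})$. The ridge option with $\ell=\lceil m/2\rceil$ achieves $\exp((2+O(1/m))\sqrt{\log k\log n})$.

\section{Conclusion}

We determined how much exploration is needed to learn, with valid error bounds, a Kalman filter whose measurements are selected by feedback. The $k^{s+1}$ models of \cite{GS} can be replaced by about $k^{2\log n/\log T}$ features, and no valid learner has a substantially smaller width.

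The results have three limitations. The hard policy is constructed for the purpose, so the lower bounds concern guarantees that hold for every policy, and are not lower bounds on bandit regret. They also need memory polylogarithmic in $n$ and a growing number of actions. Finally, the sharp constant is attained by the grid option, and the best constant for polynomial-time learners remains open.

\appendix

\section{Proofs of Lemmas \ref{lem:window} and \ref{lem:taylor}}\label{app:lemmas}

For fixed actions, the covariance matrix $R$ of any set of rewards satisfies $I\preceq R\preceq3B\tau I$. The lower bound follows from $\sigma\ge1$ and the upper bound from the row sums.

\begin{proof}[Proof of Lemma \ref{lem:window}]
We use the conjugation argument of \cite{CT}. Index all past rewards by their lag $j$. Let $R$ be their covariance matrix and $\varrho$ their covariance with $X_t$. The Kalman coefficients are $G=R^{-1}\varrho$. Put $\gamma=1/(16B\tau^2)$ and $M=\operatorname{diag}(e^{\gamma j})$. The absolute row and column sums of $MRM^{-1}-R$ are at most
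\[
2B\sum_{j\ge1}e^{-j/\tau}(e^{\gamma j}-1)\le2B\gamma\sum_{j\ge1}je^{-j/(2\tau)}\le8B\gamma\tau^2=\tfrac12 .
\]
Hence $\|MG\|_2\le2\|M\varrho\|_2\le2B\sqrt\tau$, and the part of $G$ beyond lag $s$ has norm at most $2B\sqrt\tau e^{-\gamma s}$.

The coefficient vector $G'$ of $f_t(r)$ is the nearest point to $G$, in the norm defined by $R$, among vectors supported on the window. Therefore
\[
\|G-G'\|_2\le\sqrt{3B\tau}\cdot2B\sqrt\tau e^{-\gamma s}\le n^{-2}.
\]
This gives the first claim. The second follows because $|f_t(r)|\le Bs^2$ when $\bar X\le s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
For complex $u$ with $\|u\|_\infty\le1/\epsilon$, the perturbation of $R_t(\hat r)$ has norm at most $1/4$, so the perturbed inverse has norm at most $4$. Thus $F_t$ is holomorphic on this polydisc and bounded there by $3B\sqrt s\cdot4\cdot s^{3/2}\le s^3$.

Parseval's identity on the unit torus gives $\|\phi_t\|_2\le s^3$. By Cauchy's estimate for $\zeta\mapsto F_t(\zeta u)$, the homogeneous part of degree $i$ is at most $s^3\epsilon^i$ on the cube. Summing over $i>\ell$ gives the second bound. The cube is at distance at least one from the boundary of the polydisc, so Cauchy's estimate for directional derivatives gives the third.
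\end{proof}

\section{Proof of Theorem \ref{thm:easy}}\label{app:easy}

Say that the coordinate $r_{a,b}(j)$ \emph{occurs} in round $t$ if $(A_t,A_{t-j})=(a,b)$. For fixed actions, the average of $X_tX_{t-j}$ over $N$ occurrences is unbiased. It is a quadratic form in a standard normal vector, with a matrix of Frobenius norm at most $3B\tau/\sqrt N$. By the Hanson--Wright inequality \cite{RV}, such a form deviates from its mean by more than $Cy$ times that norm with probability at most $2e^{-y}$, for $y\ge1$. Taking $y=s$, with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:hw}
|\hat r_{a,b}(j)-r_{a,b}(j)|\le s^C/\sqrt N\quad\text{for all coordinates and all }N\ge1 .
\end{equation}

\begin{proof}
(a) Condition on the actions, and assume \eqref{eq:hw} and $\bar X\le s$. Among the coordinates used by $f_t$, let $N_t$ be the least number of occurrences before round $t$. If $N_t$ exceeds a suitable power of $s$, predict $f_t(\hat r)$ and apply Lemma \ref{lem:taylor} to these coordinates, with $\ell=0$ and $\epsilon=s^C/\sqrt{N_t}$. Otherwise predict zero. By Lemma \ref{lem:window}, in both cases $U_t=s^C(1+N_t)^{-1/2}$ is a correct error bound.

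The $i$th occurrence of a coordinate lies in at most $s+1$ windows, and in each of them the count for that coordinate is at least $i-1$. Hence $\sum_t(1+N_t)^{-1}\le(s+1)p(1+\log n)$.

(b) Take one expert for each $r'$ in a grid of $[-B,B]^p$ with mesh $1/(8sn)$. It predicts $f_t(r')$ clipped to $[-s,s]$, or zero if $f_t(r')$ is undefined. For squared loss on $[-s,s]$, exponential weighting over $N$ experts has regret at most $8s^2\log N$ on every sequence \cite[Section 3.3]{CBL}. If $\bar X\le s$, Lemmas \ref{lem:window} and \ref{lem:taylor} give $|f_t(r')-\hat X_t|\le s^C/n$ for the grid point nearest to $r$, and clipping only reduces its loss. On this event,
\[
\sum_t(X_t-\tilde X_t)^2\le\sum_t(X_t-\hat X_t)^2+ps^C .
\]
The complement contributes at most $4n\E[\bar X^2;\bar X>s]\le s^C$ to the expected left side. To finish, use $\E(X_t-\tilde X_t)^2-\E(X_t-\hat X_t)^2=\E(\tilde X_t-\hat X_t)^2$.
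\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
The exploration is a fixed schedule of the stated length. By \eqref{eq:hw}, except with probability $2n^{-5}$, we have $\|\hat r-r\|_\infty\le\epsilon/(4s)$ and $\bar X\le s$. Work on this event. Then \eqref{eq:check} always holds, and $r$ corresponds to a point of the cube. Let $u^\circ\in\mathcal G$ be nearest to that point, and let $\vartheta=\psi(u^\circ)$. For every candidate action, Lemmas \ref{lem:window} and \ref{lem:taylor} give
\begin{equation}\label{eq:approx}
|F_t(u^\circ)-\hat X_t|\le\frac{2s^3}n,\qquad\max_{u\in\mathcal G}|F_t(u)-\phi_t^\top\psi(u)|\le\frac{s^3}{\sqrt n},\qquad|\phi_t^\top\vartheta-\hat X_t|\le\frac{3s^3}{\sqrt n}.
\end{equation}
We also have $\|\psi(u)\|_2^2\le D$ on the cube and, by the trace bound, $\log\det(DV_t)\le D\log(1+ns^6)$. We claim that, except with probability $n^{-5}$,
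\begin{equation}\label{eq:ellipsoid}
\|\hat\vartheta_t-\vartheta\|_{V_t}^2\le s^C\kappa\quad\text{for all }t .
\end{equation}
The innovations $\gamma_j=X_j-\hat X_j$ are conditionally Gaussian with mean zero and variance at most $B$.

\emph{Grid option.} For $u,u'\in\mathcal G$ put $d_j=F_j(u)-F_j(u')$. Apply Ville's inequality to the exponential supermartingale with parameter $1/(4B)$, and take a union bound. Except with probability $n^{-5}$, for all $u,u',t$,
\[
\sum_{j<t}\gamma_jd_j\le\tfrac18\sum_{j<t}d_j^2+4B\log(|\mathcal G|^2n^5).
\]
Take $(u,u')=(\hat u_t,u^\circ)$. The least squares property and \eqref{eq:approx} give
\[
\sum_{j<t}d_j^2\le2\sum_{j<t}d_j\big(X_j-F_j(u^\circ)\big)\le\tfrac12\sum_{j<t}d_j^2+8B\log(|\mathcal G|^2n^5)+\frac{16s^6}n .
\]
Thus $\sum_{j<t}d_j^2\le ps^C$. By \eqref{eq:approx} again, $\|\hat\vartheta_t-\vartheta\|_{V_t}^2\le4+2\sum_{j<t}d_j^2+8s^6$, which is \eqref{eq:ellipsoid}.

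\emph{Ridge option.} By \cite[Theorem 1]{APS}, except with probability $n^{-5}$, for all $t$,
\[
\Big\|\sum_{j<t}\phi_j\gamma_j\Big\|_{V_t^{-1}}^2\le B\log\det(DV_t)+10B\log n .
\]
The regularization contributes at most $1$ to $\|\hat\vartheta_t-\vartheta\|_{V_t}$. The errors $\hat X_j-\phi_j^\top\vartheta$ contribute at most their Euclidean norm, which is at most $3s^3$. This gives \eqref{eq:ellipsoid}.

The error bounds now follow from \eqref{eq:approx}, \eqref{eq:ellipsoid}, the Cauchy--Schwarz inequality and $|\hat X_t|\le s^3$. On every trajectory, \cite[Lemma 11]{APS} gives
\[
\sum_t\min\{1,\|\phi_t\|_{V_t^{-1}}^2\}\le2\log\det(DV_{n+1}),
\]
so $\sum_tU_t^2\le s^C\kappa D$. The failure event adds at most $s^C$ to the error, because $|\tilde X_t|\le s^3$ and $\E\hat X_t^4\le\E\bar X^4\le s^C$. Finally, the Neumann series for the inverse computes $\phi_t$ in time $(ks)^{O(\ell)}$.
\end{proof}

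\section{Proof of Lemma \ref{lem:plant}}\label{app:plant}

Complex Gaussian variables below are jointly circularly symmetric about their means. For centered variables we write $\Cov(W,W')=\frac12\E[W\overline{W'}]$. A standard variable then has independent $\mathcal N(0,1)$ real and imaginary parts.

A \emph{look} at $W$ with gain $\alpha$ returns $O=\alpha W+\zeta$, where $\zeta$ is standard and independent. The allowed gains are $0$ and $2^{-i}$ for $0\le i\le2\Lambda$. If $W$ has prior mean zero and variance $q$, its conditional variance and mean after some looks are
\begin{equation}\label{eq:filter}
v=\Big(q^{-1}+\sum_i\alpha_i^2\Big)^{-1},\qquad\mu=v\sum_i\alpha_iO_i .
\end{equation}
Put $L=\Lambda^6$ and $w=e^{-\Lambda}\le n^{-3}$.

\subsection{Steering a Conditional Mean}

\begin{lemma}\label{lem:steer}
Let $q\in[1,2]$ and $|\mu^\star|\le1$. There is an explicit deterministic rule for choosing the gains of $L$ looks adaptively, with first gain $1$, such that $|\mu-\mu^\star|\le w$ at the end with probability at least $\Lambda^{-14}$.
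\end{lemma}

\begin{proof}
Put $y=\mu-\mu^\star$ and $y_0=1/(2L)$. After the first look, $\mu$ has variance $q^2/(1+q)\in[1/2,4/3]$. Hence $|y|\le y_0/e$ with probability at least $c\Lambda^{-12}$. Condition on this event.

A further look adds $\varsigma(\alpha)\zeta$ to $y$, where $\zeta$ is standard and $\varsigma(\alpha)=\alpha v/\sqrt{1+\alpha^2v}$. Since $1/(L+1)\le v\le1$,
\[
\varsigma(1)\ge y_0,\qquad\varsigma(\alpha)\le\alpha,\qquad\varsigma(\alpha/2)\ge\varsigma(\alpha)/2 .
\]
While $w<|y|<y_0$, choose the largest $\alpha=2^{-i}$ with $\varsigma(\alpha)\le|y|/\Lambda$. Otherwise choose gain zero. A nonzero choice satisfies $\alpha\ge\varsigma(\alpha)>|y|/(2\Lambda)\ge2^{-2\Lambda}$, so it is allowed. By rotation invariance, an active step multiplies $y$ by $1+\lambda\zeta$, where $\lambda\in[1/(2\Lambda),1/\Lambda]$ is determined by the past.

Replace each $\zeta$ by a variable conditioned on $|\zeta|\le\Lambda/2$. This changes the law by at most $Le^{-\Lambda^2/8}$ in total variation. By the mean value property of $\log|1+z|$ on the unit disc, $M=\log(y_0/|y|)$ is now a martingale. Its active increments have modulus at most one and conditional variance at least $c\Lambda^{-2}$.

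If $|y|\le w$ initially, we are done. Otherwise $M$ starts at or above $1$ and stays in $[-1,\Lambda+1]$. Its second moment shows that the expected number of active steps is at most $C\Lambda^4$. The process is therefore still active at the end with probability at most $C\Lambda^{-2}$. If it stops with $|y|\ge y_0$, then $M\le0$. Consequently
\[
1\le\E M_{\rm end}\le(\Lambda+1)\big(\Pp(|y_{\rm end}|\le w)+C\Lambda^{-2}\big).
\]
The conditional success probability is at least $1/(2\Lambda)$, also after undoing the truncation. Multiplying by $c\Lambda^{-12}$ proves the lemma.
\end{proof}

\subsection{The Systems and the Procedure}

For each chain $h\in[g]$, take standard complex variables $Z_{h,0},\dots,Z_{h,m}$. For each $l\in[m]$, take a centered pair $(Y_{h,l},Y'_{h,l})\in\mathbb C^K\times\mathbb C^K$ with covariance
\[
\begin{pmatrix}\frac12(I+\one\one^\top)&\theta S_{h,l}\\ \theta S_{h,l}^*&\frac12(I+\one\one^\top)\end{pmatrix}.
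\]
This matrix is positive semidefinite. Indeed, after subtracting $\left(\begin{smallmatrix}1/2&\theta\\ \theta&1/2\end{smallmatrix}\right)\otimes\one\one^\top$, the diagonal blocks are $I/2$ and the off-diagonal blocks have norm at most $1/2$. The pairs and the $Z$'s are all independent. For $i\in[K]$ define
\[
W_{h,2l-1}(i)=Z_{h,l-1}+Y_{h,l}(i),\qquad W_{h,2l}(i)=Y'_{h,l}(i)+Z_{h,l}.
\]

An episode has one \emph{stage} for each $(h,j)\in[g]\times[2m]$, in lexicographic order, followed by one last round. A stage has $L$ pairs of rounds. So $H=4gmL+1\le9\Lambda^7$, using $m^2\le\Lambda$. To the two positions of each pair in stage $(h,j)$ we attach the actions $\alpha\re W_{h,j}(i)$ and $\alpha\operatorname{Im}W_{h,j}(i)$ respectively, for all $i$ and all nonzero allowed gains. To the last position we attach the test action $\re\sum_hZ_{h,0}$. This uses fewer than $\Lambda^9K\le k$ actions, and the remaining ones are null.

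Draw an independent copy of all the variables at every integer time. Every action is available in every round. An action attached to position $\varphi\in\{0,\dots,H-1\}$ and played in round $t$ returns its value in copy $t-\varphi$, plus noise $\eta_t\sim\mathcal N(0,1)$.

This is a system of the form \eqref{eq:lgds}. Write each copy as a linear image of a real standard normal vector, let $z_t$ hold the last $H$ such vectors, and let $\Gamma$ be the shift. The matrix $\Gamma$ is nilpotent and $(\Gamma,Q^{1/2})$ is controllable. Reward covariances are at most $m+2$ and vanish at lags $j\ge H$, so Assumption \ref{as:2} holds. Each copy can be read in only $H$ consecutive rounds. The conditional law of a reward depends only on the earlier readings of the same copy.

Write the address as $x_l=(i_{2l-1},i_{2l})$. The procedure plays actions attached to the current position of the episode, so it reads one copy that was not read before. In stage $(h,j)$ it applies Lemma \ref{lem:steer} to $W_{h,j}(i_j)$, with a variance $q_j$ and a target given below. It computes $v,\mu$ by \eqref{eq:filter}, with final values $v_j,\mu_j$. If a stage misses its target by more than $w$, or if the learner explores, the procedure proposes null actions for the rest of the episode. Otherwise it proposes the test action in the last round.

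Fix a chain and drop $h$ from the notation. Let $\rho_j=1-v_j/q_j$. Put $e_j=1$ for odd $j$ and $e_{2l}=\theta S_l(x_l)$. The procedure uses
\begin{equation}\label{eq:public}
q_1=2,\quad\tilde b_1=1,\qquad q_{j+1}=2-|e_{j+1}|^2\frac{\rho_j}{q_j},\qquad\tilde b_{j+1}=-\tilde b_j|e_{j+1}|\frac{\rho_j}{q_j}.
\end{equation}
These formulas do not involve the secret. The target is zero for $j<2m$, and it is $\mu^\star=\Delta\omega_hq_{2m}/\tilde b_{2m}$ for $j=2m$. By induction $q_j\in[1,2]$. The first look ensures $\rho_j\in[1/2,1]$. Hence $|\tilde b_j|\le1$ and $|\tilde b_{2m}|\ge\theta^m4^{1-2m}$, so $|\mu^\star|\le1/2$.

\subsection{The Conditional Laws}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
(b) Null actions need no argument, so consider an episode that has not been abandoned. The chains are conditionally independent. In one chain write $W_0=Z_0$ and $W_j=W_j(i_j)$. Their prior covariance is tridiagonal, with diagonal $(1,2,\dots,2)$ and $\Cov(W_{j-1},W_j)=e_j$.

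Let $\Cov_j$ denote conditional covariance at the start of stage $j$. Let $\nu_j$ be the conditional mean of $W_j$ at that time, and put $b_j=\Cov_j(W_0,W_j)$. Thus $\nu_1=0$ and $b_1=1$. Suppose inductively that $\Cov_j(W_j,W_j)=q_j$. During the stage, $W_j$ has conditional variance $v$ and conditional mean $\mu+(v/q_j)\nu_j$. Over the whole stage its mean changes by $\delta_j=\mu_j-\rho_j\nu_j$.

Only $W_j$ is measured in this stage. Therefore the mean of any variable $W$ changes by $\Cov_j(W,W_j)\delta_j/q_j$, and
\[
\Cov_{j+1}(W,W')=\Cov_j(W,W')-\Cov_j(W,W_j)\Cov_j(W_j,W')\,\rho_j/q_j .
\]
The variable $W_{j+1}$ is uncorrelated with $W_0,\dots,W_{j-1}$. At the start of stage $j$ it thus still has mean zero and its prior covariances. Its variance after the stage is then $q_{j+1}$, which completes the induction, and
\[
\nu_{j+1}=\overline{e_{j+1}}\,\delta_j/q_j,\qquad b_{j+1}=-b_je_{j+1}\rho_j/q_j .
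\]
In particular $b_j=\tilde b_j\prod_{l\le j/2}S_l(x_l)$.

As long as earlier stages have met their targets, $|\nu_j|\le(j-1)w$. A look in stage $j$ therefore has variance $1+\alpha^2v$ and mean within $2mw$ of $\alpha\mu$. Its real and imaginary parts are conditionally independent. This proves (b) outside tests.

At a test, $W_0$ has conditional variance $1-\sum_j\tilde b_j^2\rho_j/q_j$, which does not depend on the secret. Its conditional mean is $\sum_jb_j\delta_j/q_j$. We have $|\delta_j|\le jw$ for $j<2m$ and $|\delta_{2m}-\mu^\star|\le2mw$. So this mean is within $3m^2w$ of
\[
b_{2m}\mu^\star/q_{2m}=\Delta\,\omega_h\prod_{l=1}^mS_{h,l}(x_l).
\]
Sum over the chains and use $3gm^2w\le n^{-2}$.

(a) Suppose first that the learner does not explore. Replace the conditional mean of each look by $\alpha\mu$. This changes the law of the stages by at most $2mwH\le n^{-2}$ in total variation, and each stage becomes exactly the experiment of Lemma \ref{lem:steer}. There are $2mg\le4m^2$ stages. The test is thus reached with probability at least $\Lambda^{-56m^2}-n^{-2}\ge\pi_0$. For a general learner, couple the episode with this one until the first exploration round.

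(c) Consider the current action and the earlier actions that read the same copy. Their reward covariance matrices under the two secrets have size at most $H$, are at least $I$, and have entries at most $m+2$. Corresponding entries differ by at most $2\theta$. By the resolvent identity, the two conditional means differ by at most $\Lambda^C\theta\bar X$, and the two conditional variances by at most $\Lambda^C\theta$. For $v,v'\ge1$,
\[
\mathrm{KL}\big(\mathcal N(\mu,v)\,\|\,\mathcal N(\mu',v')\big)\le\tfrac12(\mu-\mu')^2+\tfrac12(v-v')^2 ,
\]
which gives the bound. An entry $S_{h,l}(i,i')$ affects these matrices only if both $i$ and $i'$ are indices of actions in this list. There are at most $H^2$ such pairs.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:main}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The alternatives.} Put $\bar T=\max\{T,k^2\}$ and $\theta^2=K^2/(\bar T\Lambda^{C_1})$, where $C_1$ is a large absolute constant. Take $g=m+1$ and $\omega_h=\omega^h$, with $\omega=e^{2\pi\mathrm i/(m+1)}$. The hypothesis of the theorem makes Lemma \ref{lem:plant} applicable and gives $\Delta\ge n^{-1/2}$.

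The trivial secret has $\Phi\equiv0$. For each address $x$, define $S^x_{h,l}(y)=\omega^h$ if $y=x_l$, and $S^x_{h,l}(y)=1$ otherwise. This is a secret because $\theta\le1/4$. If $x'$ agrees with $x$ in exactly $j$ of the $m$ coordinates, then
\[
\Phi_{S^x}(x')=\re\sum_{h=1}^{m+1}\omega^{h(1+j)}=(m+1)\one\{x'=x\}.
\]

\emph{The policy.} Let $J=\lfloor1/(100(m+1)^2\Delta^2)\rfloor$, which is positive since $\Delta\le64^{-m}$. The policy takes the $K^{2m}$ addresses in order and repeats each until it has been tested $J$ times. After that it idles. Write $\Pp_0$ and $\Pp_x$ for the laws of the whole interaction under the trivial secret and under $S^x$.

We have $JK^{2m}\le(256\bar T\Lambda^{C_1})^m$. If the constant in the hypothesis is large enough, then $\lfloor n/H\rfloor\pi_0\ge20(JK^{2m}+T)$. At most $T$ episodes contain exploration. By Lemma \ref{lem:plant}(a), comparison with a binomial variable and Chebyshev's inequality, all tests are completed with $\Pp_0$-probability at least $0.9$.

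\emph{Indistinguishability.} Apply the chain rule to $\mathrm{KL}(\Pp_0\|\Pp_x)$. By Lemma \ref{lem:plant}(b), non-exploration rounds contribute at most
\[
\tfrac12J\big((m+1)\Delta+2n^{-2}\big)^2+2n^{-3}\le1/100 .
\]
By Lemma \ref{lem:plant}(c), a given exploration round contributes for at most a fraction $mH^2/K^2$ of the addresses. Also $\E_0\bar X^2\le C\Lambda^2$. The average over $x$ of the contribution of exploration is therefore at most $T\theta^2\Lambda^C/K^2\le1/100$, by the choice of $C_1$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\Pp_0$ and $\Pp_x$ is at most $0.1$.

\emph{The width.} Let $\mathcal E_x$ be the event that all reported intervals $[\tilde X_t-U_t,\tilde X_t+U_t]$ contain the Kalman predictions computed for $S^x$. This event is determined by the interaction. Validity gives $\Pp_x(\mathcal E_x)\ge0.9$, so the average of $\Pp_0(\mathcal E_x)$ is at least $0.8$.

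Hence, with $\Pp_0$-probability at least $0.6$ on average over $x$, three things happen together: $\mathcal E_x$ holds, all intervals are correct for the trivial secret, and all tests are completed. Each of the $J$ tests of $x$ then has
\[
U_t\ge\tfrac12\big((m+1)\Delta-2n^{-2}\big)\ge(m+1)\Delta/3 .
\]
Summing over the addresses,
\[
\E_0\sum_tU_t^2\ge0.6\,K^{2m}J\,\frac{(m+1)^2\Delta^2}9\ge\frac{K^{2m}}{3000}\ge\Big(\frac k{\log^{10}n}\Big)^{2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The hypotheses give $\log n=k^{o(1)}$, $s=k^{o(1)}$ and $p=k^{2+o(1)}$.

(a) Put $A=\log n/\log T$, which tends to infinity. Since $\log k\ll\log T$, the exploration of Algorithm 1 fits the budget for some $\ell=(1+o(1))A$. Since $A^2\log\log n\ll\log n$, Theorem \ref{thm:lower} applies with some $m=(1-o(1))A$. Both resulting bounds on $\log\mathcal W_n(T)$ equal $(2+o(1))A\log k$.

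(b) The budget $T^*=\lceil\exp\sqrt{2\log k\log n}\,\rceil$ satisfies the conditions of (a), so $\mathcal W_n(T^*)=(T^*)^{1+o(1)}$. The first claim follows because $\mathcal W_n$ is nonincreasing. For the second, use the ridge option with $\ell=\lceil\frac12\sqrt{\log n/\log k}\,\rceil$.

(c) Apply Theorem \ref{thm:lower} with $m=(1-o(1))\log n/(2\log k)$.
\end{proof}

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

\begin{proof}
Suppose such a learner exists. Given a tensor of side $N$, choose $k$ with $K=\lfloor\sqrt N\rfloor$, and keep $K^2$ of the coordinates. Tensor entries are then indexed by addresses, and $\lambda^2=(1+o(1))K^{-m-1/2}$. Let $J=\lceil\lambda^2(256k^{\beta+1})^m\rceil$. Choose $\theta$ so that $\Delta=\lambda/\sqrt J$, which gives $\theta^2\le k^{-\beta-1}$.

Use Lemma \ref{lem:plant} with $g=1$ and $\omega_1=1$, and let every $S_{1,l}$ be $v$ arranged as a $K\times K$ matrix. This is a secret because $2K\theta\le1/2$, and $\Phi_S(x)=\prod_lv_{x_l}$. The policy runs $J$ episodes for each address and then idles. The number of episodes $M=JK^{2m}$ satisfies
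\[
M=nk^{-1/2+o(1)},\qquad M\Delta^2=k^{m-1/2-o(1)} .
\]
Also $\pi_0=k^{-o(1)}$. In particular $MH\le n$, $\Delta\ge n^{-1/2}$ and $T=o(M\pi_0)$.

\emph{Simulation.} We use Gaussian cloning \cite{BBH}. From a tensor entry $Y$ form $y_i=Y/\sqrt J+\zeta_i-\bar\zeta$ for $i\in[J]$, where the $\zeta_i$ are fresh real standard normals with average $\bar\zeta$. Given $v$, the clones are independent normals of variance one. Their mean is $\Delta\Phi_S(x)$ in the planted case and zero in the null case.

Run the learner. Outside tests, draw each reward from its conditional law under the trivial secret. In a test of address $x$, take an unused clone $y_t$ of that entry, and add independent centered Gaussian noise to reach the variance in Lemma \ref{lem:plant}(b). All this takes polynomial time.

In the planted case, Lemma \ref{lem:plant}(b,c) and the chain rule bound the KL divergence from the true interaction to the simulated one by $2n^{-3}+T\theta^2\Lambda^C=o(1)$.

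\emph{The test statistic.} Let $\Sigma=\sum_{\text{tests}}\operatorname{sign}(\tilde X_t)y_t$. In the null case it is a martingale sum with variance at most $M$.

Under the true system, Lemma \ref{lem:plant}(a) gives at least $M\pi_0/2$ tests with probability $1-o(1)$. A test with $\operatorname{sign}(\tilde X_t)\ne\Phi_S(x)$ has squared prediction error at least $\Delta^2/4$. The expected number of such tests is thus at most $4k^{m-1}/\Delta^2=o(M\pi_0)$. Hence
\[
\sum_{\text{tests}}\operatorname{sign}(\tilde X_t)\Phi_S(x)\ge M\pi_0/4
\]
with probability $1-o(1)$, and by Pinsker's inequality the same holds in the simulation. In the planted case $\Sigma$ is $\Delta$ times this sum, plus a martingale sum with variance at most $M$.

Since $M\pi_0\Delta/\sqrt M\to\infty$, comparing $\Sigma$ with $M\pi_0\Delta/8$ distinguishes the two cases with vanishing error probability. This contradicts Assumption \ref{as:pca}.
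\end{proof}

\end{document}
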